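# On the Convergence of Proximal DC and Other Descent Methods: Convexity Replaces the Kurdyka–Łojasiewicz Inequality in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a proper lower semicontinuous convex function on $\mathbb R^n$ that attains its minimum. We prove that every sequence satisfying the usual sufficient decrease and relative error conditions for this function has finite length and converges to a minimizer. Neither a Kurdyka–Łojasiewicz inequality nor Fejér monotonicity is required. A local version needs convexity only near one cluster point. As a consequence, the approximate proximal method for a DC function $g-h$ converges whenever it has a cluster point near which $g-h$ is convex and $\nabla h$ is Lipschitz. Here the proximal parameters vary arbitrarily between two positive bounds, and the tolerances are nonincreasing with $\sum\sqrt{\varepsilon_k}<\infty$. This summability condition is sharp. The proof rests on a new inequality for convex hulls of paths, whose exponent $2^{1-n}$ is optimal.

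*Mathematics subject classification:* 65K10, 90C25, 90C26, 52A40.

*Key words:* DC minimization, Proximal mappings, Descent methods, Finite length, Convex hulls.

## 1. Introduction

Sun, Sampaio and Candido [16] proposed to minimize a difference $f=g-h$ of convex functions by a subgradient step on $h$ followed by a proximal step on $g$. Moudafi and Maingé [13] studied an approximate form of this method, called PMDC, and showed that the cluster points of bounded runs are critical. Their Proposition 2.1 identifies the limit as a local minimizer when the parameters are bounded, $f$ is convex near the limit and $\nabla h$ is Lipschitz there. That proposition treats only the exact method, and it *assumes* that the iterates converge.

Removing this assumption leads to a question about descent methods in general. Under these hypotheses the exact method, like many other algorithms, satisfies

$$f(x_{k+1})+a\|x_{k+1}-x_k\|^2\le f(x_k),\qquad \operatorname{dist}(0,\partial f(x_{k+1}))\le b\|x_{k+1}-x_k\| \tag{1.1}$$

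for some $a,b>0$. If $f$ is convex, does (1.1) force convergence? The three standard tools do not decide this.

The first is the theorem of Attouch, Bolte and Svaiter [2], which derives finite length from (1.1), a continuity condition and the Kurdyka–Łojasiewicz (KL) inequality at a cluster point. See [1] for DC functions. However, Bolte, Daniilidis, Ley and Mazet [4] constructed a smooth convex function on the plane for which the KL inequality fails. Bolte and Pauwels [5] later showed that exact line search and exact block minimization can fail to converge on smooth convex functions.

The second is Fejér monotonicity. With a constant parameter and a smooth $h$, exact PMDC is a Bregman proximal method, to which the analysis of [6] applies when $f$ is convex. A change of parameter changes the distance, and Fejér arguments then need a summability condition on these changes, as in [7].

The third is self-contractedness. Manselli and Pucci [12] and Daniilidis, David, Durand-Cartagena and Lemenant [8] bounded the length of curves that approach each of their future points monotonically. This covers the proximal point method, and gradient and proximal gradient methods with short steps [3, 8, 11]. Other norms and relaxed notions are treated in [9, 15]. The algorithmic applications compare distances in a fixed metric, and (1.1) supplies no such comparison.

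We show that the answer is nevertheless affirmative in every finite dimension, provided that $f$ has a minimizer (Theorem 2.2). The theorem also has a local form, and it allows errors and other powers of the step length. It yields the convergence of PMDC (Theorem 2.3). It also yields finite length for variable metric methods with uniformly bounded but otherwise unrelated metrics, for cyclic block methods and for cubic regularization (Corollary 2.1). To our knowledge, the general theorem and the inequality behind it (Theorem 2.1) are new. We borrow from [8, 12] the idea of following the support function of the convex hull of the remaining path. The absorption of consecutive step lengths in Theorem 2.2 comes from KL proofs such as [2].

Throughout, $\|\cdot\|$ is the Euclidean norm, and $(x_k)$ has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$. For a proper convex function $g$ and $x\in\operatorname{dom}g$, we write $w\in\partial_\varepsilon g(x)$ if

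$$g(y)\ge g(x)+\langle w,y-x\rangle-\varepsilon\qquad\forall y\in\mathbb R^n.$$

We set

$$\theta=2^{1-n},\qquad C_n=128\,n^{5/2}.$$

## 2. Finite Length of Descent Methods

### 2.1 An Inequality for Convex Hulls

We first show that a long path in a bounded region can spend only a small fraction of its length on shrinking the convex hull of its future.

**Lemma 2.1.** *Let $m\ge0$, $Q=[-1,1]^m$, and let $H_0$ be a continuous convex function on $Q$. Let $\ell_1,\dots,\ell_N$ be affine functions with gradients $z_1,\dots,z_N$, and put $H_k=\max\{H_{k-1},\ell_k\}$. Suppose that $0<R\le\Lambda$,*

$$H_N-H_0\le R\ \text{ on }Q,\qquad \sum_{k=2}^N\|z_k-z_{k-1}\|_1\le\Lambda .$$

*Then*

$$D:=\sum_{k=1}^N\max_Q\,(H_k-H_{k-1})\le 64(m+1)\,\Lambda\,(R/\Lambda)^{2^{-m}}.$$

*Proof.* We argue by induction on $m$. If $m=0$, the sum telescopes and $D\le R$. Let $m\ge1$, and set

$$\rho=(R/\Lambda)^{2^{-m}},\qquad \eta=32m\rho,\qquad d_k=\max_Q(H_k-H_{k-1}).$$

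We delete the $\ell_k$ with $d_k=0$. This preserves $D$ and the hypotheses, and we may assume that some $\ell_k$ remains. Put $\lambda_k=\|z_k-z_{k-1}\|_1$ and choose $u_k\in Q$ with

$$\ell_k(u_k)=H_{k-1}(u_k)+d_k. \tag{2.1}$$

For $1\le\nu\le m$ and $t\in[-1,1]$, let $d_k(\nu,t)$ be the maximum of $H_k-H_{k-1}$ on the slice of $Q$ where the $\nu$-th coordinate equals $t$. It is continuous in $t$. The induction hypothesis applies on each slice, with the same $R$ and $\Lambda$, and gives $\sum_kd_k(\nu,t)\le64m\Lambda\rho^2$. Hence

$$\sum_k I_k\le128m^2\Lambda\rho^2,\qquad\text{where } I_k=\sum_{\nu=1}^m\int_{-1}^1d_k(\nu,t)\,dt. \tag{2.2}$$

Divide the indices into consecutive blocks. A block starting at $i$ is $\{i,\dots,j-1\}$, where $j$ is the first index after $i$ with $\|u_j-u_i\|_\infty>\eta$. If there is no such index, the block is the last one, and we take $j=N+1$ and $\lambda_{N+1}=0$. Associate with the block the number

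$$G=\sum_{k=i}^{j-1}d_k-\eta\sum_{k=i+1}^{j}\lambda_k .$$

The sum of these numbers over all blocks is at least $D-\eta\Lambda$.

For $i<k<j$, (2.1) gives $(\ell_k-\ell_{k-1})(u_k)\ge d_k$, and so $(\ell_k-\ell_{k-1})(u_i)\ge d_k-\eta\lambda_k$. Adding these inequalities and (2.1) for $k=i$, we obtain

$$\ell_{j-1}(u_i)-H_{i-1}(u_i)\ge G+\eta\lambda_j. \tag{2.3}$$

In particular, $G\le R$ for the last block.

For any other block, we show that the gain (2.3) spreads along a segment. Let $u=u_i+\tau(u_j-u_i)$, where $0\le\tau\|u_j-u_i\|_\infty\le\eta/2$, so that $\tau<1/2$. Convexity and (2.1) give

$$H_{i-1}(u)\le(1-\tau)H_{i-1}(u_i)+\tau\ell_j(u_j).$$

On the other hand,

$$\begin{aligned}H_j(u)&\ge(1-\tau)\ell_{j-1}(u)+\tau\ell_j(u)\\&=(1-\tau)\ell_{j-1}(u_i)+\tau\ell_j(u_j)-\tau(1-\tau)\langle z_j-z_{j-1},u_j-u_i\rangle .\end{aligned}$$

Subtracting and using (2.3), we get $H_j(u)-H_{i-1}(u)\ge(1-\tau)G$. The left side is nonnegative, so it is at least $G/2$ whatever the sign of $G$.

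As $\tau$ varies, some coordinate $\nu$ of $u$ covers an interval of length $\eta/2$. For $t$ in this interval we have $\sum_{k=i}^jd_k(\nu,t)\ge G/2$. Therefore

$$\sum_{k=i}^jI_k\ge\eta G/4 .$$

Each index belongs to at most two of the ranges $\{i,\dots,j\}$. Summing over the blocks and using (2.2), we find

$$D\le\eta\Lambda+R+\frac8\eta\cdot128m^2\Lambda\rho^2=64m\Lambda\rho+R .$$

Since $R\le\Lambda\rho$, the induction is complete. ∎

**Theorem 2.1.** *Let $K\subset\mathbb R^n$ be closed and convex, and let $x_0,\dots,x_N\in\mathbb R^n$ with $x_N\in K$. Put $L=\sum_{k<N}\|x_{k+1}-x_k\|$ and $R=\max_k\operatorname{dist}(x_k,K)$. Then*

$$\sum_{k=0}^{N-1}\operatorname{dist}\big(x_k,\operatorname{conv}(K\cup\{x_{k+1},\dots,x_N\})\big)\le C_n\,L^{1-\theta}R^{\theta}. \tag{2.4}$$

*Proof.* We have $R\le L$, and we may assume $R>0$. Replace $K$ by the convex hull of the projections of the $x_k$ onto $K$. This does not change $R$ and cannot decrease the left side, so we may assume that $K$ is compact.

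Let $H_0$ be the support function of $K$. Put $\ell_j(u)=\langle u,x_{N-j}\rangle$ and $H_j=\max\{H_{j-1},\ell_j\}$. The term $k=N-j$ in (2.4) equals $\max_{\|u\|=1}(H_j-H_{j-1})(u)$. The function $H_j-H_{j-1}$ is nonnegative and positively homogeneous. Hence this term is at most the sum of the maxima of $H_j-H_{j-1}$ over the $2n$ facets of $[-1,1]^n$.

On each facet $H_N-H_0\le\sqrt n\,R$, and the gradients of the restricted functions $\ell_j$ have total $\|\cdot\|_1$-variation at most $\sqrt n\,L$. By Lemma 2.1 with $m=n-1$, each facet contributes at most $64n^{3/2}L^{1-\theta}R^\theta$. ∎

### 2.2 The General Convergence Theorem

For a sequence $(x_k)$ we write $s_k=\|x_{k+1}-x_k\|$.

**Theorem 2.2.** *Let $p>1$ and $a,b>0$, and let $(e_k)$ be nonnegative, nonincreasing and summable. Let $f$ be an extended real function on $\mathbb R^n$ that is finite at every term of a sequence $(x_k)$. Suppose that the restriction of $f$ to a set $B$ is proper, convex and lower semicontinuous, where either*

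(i) *$B=\mathbb R^n$ and $S=\operatorname{argmin}f$ is nonempty, or*

(ii) *$B$ is a closed ball of positive radius centered at a cluster point of $(x_k)$.*

*Assume that, for every $k$,*

$$f(x_{k+1})\le f(x_k)-as_k^p+ae_k^p, \tag{2.5}$$

*and that, whenever $x_{k+1}\in B$,*

$$f(y)\ge f(x_{k+1})-b(s_k+e_k)^{p-1}\|y-x_{k+1}\|-ae_k^p\qquad\forall y\in B. \tag{2.6}$$

*Then $(x_k)$ has finite length and converges to a minimizer $x_\infty$ of $f$ over $B$, and $f(x_k)-f(x_\infty)=o(k^{1-p})$. In case* (i),

$$\sum_{k\ge1}s_k\le\max\Big\{2s_0+10\sum_{k\ge0}e_k,\ \ \Gamma\sup_k\operatorname{dist}(x_k,S)\Big\},\qquad \Gamma=\Big(\frac{2^{p+1}C_nb}{a}\Big)^{2^{n-1}}. \tag{2.7}$$

For convex $f$, (1.1) implies (2.5) and (2.6) with $p=2$ and $e_k=0$. In case (i), neither $(x_k)$ nor $S$ is assumed bounded.

*Proof.* Dividing $f$ by $a$, we assume $a=1$. We also assume $e_k>0$. Otherwise we add $t2^{-k}$ to $e_k$ and let $t\downarrow0$ at the end. Put $E_k=\sum_{j\ge k}e_j$.

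By (2.5), the sequence $f(x_k)+\sum_{j\ge k}e_j^p$ is nonincreasing. It is bounded below, because $f$ is bounded below on $B$ and infinitely many iterates lie in $B$. Thus $(f(x_k))$ converges and $s_k\to0$.

*Step 1: removing the increases of $f$.* Define

$$F_k=\sup_{j\ge k}f(x_j),\qquad\delta_k=F_k-F_{k+1},\qquad r_k=F_k-f(x_k).$$

Then $\delta_k\ge0$ and $0\le r_k\le\sum_{j\ge k}e_j^p$. Also $\delta_kr_k=0$, since $F_k=\max\{f(x_k),F_{k+1}\}$. Inequality (2.5) reads

$$s_k^p\le\delta_k+(e_k^p+r_{k+1}-r_k).$$

The bracket is nonnegative both when $\delta_k=0$ and when $r_k=0$. Subadditivity and concavity of $t\mapsto t^{1/p}$ give

$$s_k\le\delta_k^{1/p}+e_k+\tfrac1p\,e_k^{1-p}(r_{k+1}-r_k).$$

The weights $e_k^{1-p}$ are nondecreasing. For $1\le M<N$, summation by parts therefore yields

$$\sum_{k=M}^{N-1}e_k^{1-p}(r_{k+1}-r_k)\le e_{N-1}^{1-p}r_N\le E_N .$$

Consequently,

$$L:=\sum_{k=M}^{N-1}s_k\le E_M+\sum_{k=M}^{N-1}\delta_k^{1/p}. \tag{2.8}$$

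*Step 2: the length estimate.* The sets $K_k=\{y\in B:f(y)\le F_k\}$ are nonempty, closed, convex and decreasing. Moreover, $K_k$ contains every $x_j\in B$ with $j\ge k$. Suppose that $x_M,\dots,x_N\in B$. For $M\le k<N$, put

$$d_k=\operatorname{dist}(x_k,K_{k+1}),\qquad t_k=s_{k-1}+e_{k-1}.$$

If $\delta_k>0$, then $f(x_k)=F_k$. We apply (2.6) with index $k-1$, taking for $y$ the projection of $x_k$ onto $K_{k+1}$, and obtain

$$\delta_k\le b\,d_k\,t_k^{p-1}+e_{k-1}^p .$$

This also holds if $\delta_k=0$. For $v,t\ge0$ we have $(vt^{p-1})^{1/p}\le t/2+2^{p-1}v$, as one sees by comparing $t$ with $2^pv$. Thus

$$\delta_k^{1/p}\le t_k/2+2^{p-1}b\,d_k+e_{k-1}.$$

Substituting in (2.8) and absorbing $L/2$ gives

$$L\le\sigma_M+2^pb\sum_{k=M}^{N-1}d_k,\qquad \sigma_M=s_{M-1}+5E_{M-1}.$$

Now $K_{k+1}$ contains $\operatorname{conv}(K_N\cup\{x_{k+1},\dots,x_N\})$. Theorem 2.1 bounds the last sum by $C_nL^{1-\theta}R^\theta$, where $R=\max_{M\le k\le N}\operatorname{dist}(x_k,K_N)$. If $L>2\sigma_M$, it follows that $L\le\Gamma R$. With $K_\infty=\bigcap_kK_k$, we conclude that

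$$\sum_{k=M}^{N-1}s_k\le\max\Big\{2\sigma_M,\ \Gamma\max_{M\le k\le N}\operatorname{dist}(x_k,K_\infty)\Big\}. \tag{2.9}$$

*Step 3: case* (i). Fix $z\in S\subset K_\infty$. We claim that, for some constant $A$,

$$\operatorname{dist}(x_k,K_\infty)\le A+\frac{\|x_k-z\|}{2\Gamma}\qquad\forall k. \tag{2.10}$$

Otherwise there is a subsequence along which $\|x_k-z\|\to\infty$, the directions $(x_k-z)/\|x_k-z\|$ converge to some $u$, and $\operatorname{dist}(x_k,K_\infty)>\|x_k-z\|/(2\Gamma)$. Each $K_j$ is closed and convex, and it contains $z$ and all $x_k$ with $k\ge j$. So it contains the ray $z+\mathbb R_+u$. Hence $\operatorname{dist}(x_k,K_\infty)=o(\|x_k-z\|)$ along the subsequence, a contradiction.

Take $M=1$. From (2.9) and (2.10),

$$L\le\max\big\{2\sigma_1,\ \Gamma A+\tfrac12\|x_1-z\|+\tfrac12L\big\}.$$

This bounds $L$ independently of $N$, so the length is finite. Estimate (2.7) follows from (2.9), since $S\subset K_\infty$.

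*Step 4: case* (ii). Let $\bar x$ be the center of $B$ and $r$ its radius. The sets $K_k$ are now compact and decreasing, so

$$\omega_M:=\max_{y\in K_M}\operatorname{dist}(y,K_\infty)\longrightarrow0 .$$

Choose $M\ge1$ such that $\|x_M-\bar x\|$, $2\sigma_M$, $\Gamma\omega_M$ and all $s_k$ with $k\ge M$ are less than $r/3$. If $x_M,\dots,x_N\in B$, these points lie in $K_M$, and (2.9) gives $\sum_{k=M}^{N-1}s_k<r/3$. Then $\|x_{N+1}-\bar x\|<r$. By induction the whole tail stays in $B$, and its length is at most $r/3$.

*Step 5: the limit and the rate.* In both cases $x_k\to x_\infty$, and $x_k\in B$ for large $k$. By (2.6) and lower semicontinuity, $f(y)\ge\lim f(x_k)\ge f(x_\infty)$ for all $y\in B$. Thus $x_\infty$ minimizes $f$ over $B$.

For large $k$, choose $j\in[k/2,k)$ minimizing $s_j+e_j$. Summability gives $s_j+e_j=o(1/k)$. Using (2.5), and then (2.6) with $y=x_\infty$, we get

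$$0\le f(x_k)-f(x_\infty)\le f(x_{j+1})-f(x_\infty)+e_j^{p-1}E_0=O\big((s_j+e_j)^{p-1}\big)=o(k^{1-p}).\qquad∎$$

**Remark 2.1.** Suppose that the hypotheses hold with $B=\mathbb R^n$, except that $f$ has no minimizer. Then $\|x_k\|\to\infty$, since by case (ii) any cluster point would be a minimizer.

**Remark 2.2.** Finite dimension is essential. In Hilbert space, even the proximal point method can fail to converge in norm [10].

### 2.3 The ε-Proximal Method for DC Functions

Let $g,h$ be proper lower semicontinuous convex functions on $\mathbb R^n$, and let $f=g-h$. We write the method of [13] without its stopping test and consider its infinite runs.

**Algorithm PMDC**

Step 1: Choose $x_0$ and set $k=0$.

Step 2: Choose $w_k\in\partial_{\varepsilon_k}h(x_k)$.

Step 3: Find $x_{k+1}$ such that $u_k:=w_k+c_k^{-1}(x_k-x_{k+1})\in\partial_{\varepsilon_k}g(x_{k+1})$. Replace $k$ by $k+1$ and return to Step 2.

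**Theorem 2.3.** *Let $0<c\le c_k\le\bar c$, and let $(\varepsilon_k)$ be nonnegative and nonincreasing with $\sum_k\sqrt{\varepsilon_k}<\infty$. Assume that either*

(i) *$f$ is convex and attains its minimum, and $h$ has a Lipschitz gradient on $\mathbb R^n$, or*

(ii) *$(x_k)$ has a cluster point near which $f$ is convex and $h$ has a Lipschitz gradient.*

*Then $(x_k)$ and $(w_k)$ have finite length. The limit $x_\infty$ is a global minimizer of $f$ in case* (i) *and a local minimizer in case* (ii). *Moreover, $w_k\to\nabla h(x_\infty)\in\partial g(x_\infty)$ and $f(x_k)-f(x_\infty)=o(1/k)$.*

*Conversely, if $c_k\ge c>0$ and $\sum_k\sqrt{\varepsilon_k}=\infty$, there is a problem on $\mathbb R$ satisfying* (i) *on which PMDC has a bounded run that does not converge.*

*Proof.* Enlarging $\varepsilon_k$ by $4^{-k}$, we may assume that it is positive. The values $f(x_k)$ are finite for $k\ge1$. As in [13], we add the subgradient inequalities for $w_k$ and $u_k$ to obtain

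$$f(x_{k+1})\le f(x_k)-s_k^2/\bar c+2\varepsilon_k. \tag{2.11}$$

Let $\beta>0$ be a Lipschitz constant of $\nabla h$ on the region in question, and put $\rho_k=\sqrt{2\varepsilon_k/\beta}$. In case (i), take $B=\mathbb R^n$. In case (ii), take a closed ball $B$ of radius $r$ about the cluster point, such that the hypotheses hold on the concentric ball of radius $2r$. Since $f$ is bounded below on $B$, (2.11) implies $s_k\to0$. In case (ii) we may therefore discard finitely many terms and assume $s_k+\rho_k<r$.

Suppose that $x:=x_{k+1}\in B$. For every unit vector $d$,

$$\rho_k\langle w_k,d\rangle-\varepsilon_k\le h(x_k+\rho_kd)-h(x_k)\le\rho_k\langle\nabla h(x_k),d\rangle+\varepsilon_k .$$

Hence $\|w_k-\nabla h(x_k)\|\le2\varepsilon_k/\rho_k=\beta\rho_k$. The vector $v=u_k-\nabla h(x)$ thus satisfies

$$\|v\|\le bs_k+\beta\rho_k,\qquad b=c^{-1}+\beta .$$

For $\|y-x\|\le\rho_k$, the inclusion in Step 3 of the algorithm and the Lipschitz continuity of $\nabla h$ give

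$$f(y)\ge f(x)-\|v\|\,\|y-x\|-2\varepsilon_k .$$

If $y\in B$ is farther away, apply this inequality at the point of $[x,y]$ at distance $\rho_k$ from $x$. Convexity of $f$ then gives $f(y)\ge f(x)-(\|v\|+\beta\rho_k)\|y-x\|$. Altogether,

$$f(y)\ge f(x)-(bs_k+2\beta\rho_k)\|y-x\|-2\varepsilon_k\qquad\forall y\in B .$$

So (2.5) and (2.6) hold with $p=2$, $a=1/\bar c$ and $e_k=A\sqrt{\varepsilon_k}$, for a large enough constant $A$. Theorem 2.2 proves the assertions on $(x_k)$ and $(f(x_k))$.

Since $\|w_k-\nabla h(x_k)\|\le\beta\rho_k$ for large $k$, the sequence $(w_k)$ has finite length and tends to $\nabla h(x_\infty)$. Passing to the limit in $u_k\in\partial_{\varepsilon_k}g(x_{k+1})$ gives $\nabla h(x_\infty)\in\partial g(x_\infty)$.

For the converse, take $g(x)=h(x)=x^2/2$ and $x_0=0$. We may choose $w_k=x_k\pm t_k$ with $t_k=\min\{1,\sqrt{2\varepsilon_k}\}$. The exact proximal step gives

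$$x_{k+1}=x_k\pm\frac{c_k}{1+c_k}\,t_k .$$

These step lengths are at most $1$ and have infinite sum. Use the plus sign until $x_k\ge1$, then the minus sign until $x_k\le0$, and repeat. ∎

In particular, the condition $\sum\varepsilon_k<\infty$ used in [13] for cluster points does not ensure convergence of the iterates, even for convex $f$.

### 2.4 Other Special Cases

The conclusion of [13] proposes the development of a quasi-Newton proximal method. For a convex objective, part (a) below shows that uniform spectral bounds on the matrices suffice for convergence, however the matrices are updated.

**Corollary 2.1.** *Let $f=\varphi+\psi$ attain its minimum on $\mathbb R^n$, where $\varphi$ is convex and differentiable and $\psi$ is proper, convex and lower semicontinuous. Each of the following methods generates a sequence of finite length that converges to a minimizer.*

(a) *Variable metric forward–backward splitting. Here $\nabla\varphi$ is $\beta$-Lipschitz and*

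$$x_{k+1}=\operatorname*{argmin}_y\Big\{\psi(y)+\langle\nabla\varphi(x_k),y\rangle+\tfrac12\langle A_k(y-x_k),y-x_k\rangle\Big\},$$

*where the $A_k$ are arbitrary symmetric matrices with $\alpha I\preceq A_k\preceq\bar\alpha I$ and $\alpha>\beta/2$.*

(b) *Its cyclic block version. Here, in addition, $\psi$ is separable over $r$ blocks. Each iteration updates every block once by the formula in* (a)*, using the current partial gradient and a matrix with the same bounds. The order may change from one iteration to the next.*

(c) *Cubic regularization [14]. Here $\psi=0$, the Hessian of $\varphi$ is $\beta$-Lipschitz, and $x_{k+1}$ minimizes the second order Taylor polynomial of $\varphi$ at $x_k$ plus $\frac\mu6\|y-x_k\|^3$, with $\mu\ge\beta>0$.*

*Proof.* In (a), we have $u=A_k(x_k-x_{k+1})-\nabla\varphi(x_k)\in\partial\psi(x_{k+1})$. The subgradient inequality and the descent lemma give the first part of (1.1) with $a=\alpha-\beta/2$. The subgradient $u+\nabla\varphi(x_{k+1})$ of $f$ gives the second part with $b=\bar\alpha+\beta$.

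In (b), adding the decreases over the blocks gives the same $a$. Each partial gradient is evaluated within distance $s_k$ of $x_{k+1}$, so we may take $b=\bar\alpha+\beta\sqrt r$.

In (c), the step $d=x_{k+1}-x_k$ satisfies

$$\nabla f(x_k)+\nabla^2f(x_k)d+\tfrac\mu2s_kd=0 .$$

The model majorizes $f$ and $\nabla^2f(x_k)\succeq0$, so $f(x_{k+1})\le f(x_k)-\frac\mu3s_k^3$. Also $\|\nabla f(x_{k+1})\|\le\mu s_k^2$.

Theorem 2.2 now applies with $e_k=0$, with $p=2$ in (a) and (b), and with $p=3$ in (c). ∎

### 2.5 Examples

Two examples show that the exponents in (2.4) and (2.7) must depend exponentially on the dimension. Fix $m\ge1$ and a large integer $q$. For $1\le i\le m$, put

$$N_i=q^{2^{i-1}},\qquad M_0=1,\qquad M_i=N_1\cdots N_i,\qquad T=q^{2^m}.$$

Then $N_i=qM_{i-1}$, $N_i^2=qM_i$ and $T=N_m^2=qM_m$.

**Example 1.** *For $n=m+1$, the exponent $\theta$ in (2.4) cannot be replaced by any $\theta'\in(\theta,1]$, whatever the constant.*

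For integers $0\le j_i<N_i$ and $1\le t\le T$, let

$$X(j,t)=\big(N_1j_1,\dots,N_mj_m,\ t-\|j\|^2\big).$$

List these $TM_m=T^{2-\theta}$ points lexicographically, with $j_1$ varying fastest and $t$ slowest. The vector $u=(2j_1/N_1,\dots,2j_m/N_m,1)$ has norm at most $\sqrt{4m+1}$. Every earlier point $X(j',t')$ satisfies

$$\langle u,X(j,t)-X(j',t')\rangle=t-t'+\|j-j'\|^2\ge1 .$$

Apply (2.4) to the reversed list, with $K=\{X(0,1)\}$. Its left side is at least $(T^{2-\theta}-1)/\sqrt{4m+1}$.

The total variation of $j_i$ along the list is at most $2TM_m/M_{i-1}$, and a unit change of $j_i$ moves the point by at most $3N_i$. Hence $L\le(6m+1)T^2$. Also $R\le(2m+1)T$. An inequality with exponent $\theta'$ would give $T^{2-\theta}=O(T^{2-\theta'})$ as $q\to\infty$, which forces $\theta'\le\theta$.

**Example 2.** *For $n=2m+1$, there are convex functions and sequences satisfying (1.1), with $b/a$ arbitrarily large, that end at a minimizer and have length at least $\gamma_m(b/a)^{2^m}$ times their diameter. Here $\gamma_m>0$ depends only on $m$.*

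Let $\zeta(t)=(\cos2\pi t,\sin2\pi t)$. For $0\le k\le J:=TM_m$, define

$$X_k=\Big(N_1^2\zeta\big(\tfrac k{M_1}\big),\dots,N_m^2\zeta\big(\tfrac k{M_m}\big),\tfrac{20k}{M_m}\Big),\qquad u_k=\Big(\zeta\big(\tfrac{k-1/4}{M_1}\big),\dots,\zeta\big(\tfrac{k-1/4}{M_m}\big),1\Big).$$

Consecutive points $X_k$ are at a common distance $\ell\in[4q,\,2\pi mq+20]$. The polygon through them has length at least $4T^2$ and diameter $\Delta\le(2m+20)T$.

Up to a term independent of $\tau$, the product $\langle u_k,X_{k-\tau}\rangle$ equals $-\Phi(\tau)$, where

$$\Phi(\tau)=\frac{20\tau}{M_m}+2\sum_{i=1}^mN_i^2\sin^2\frac{\pi(\tau-1/4)}{M_i}.$$

As $q\to\infty$, we have $\Phi(0)\to\pi^2/8$ and $\Phi(1)\to9\pi^2/8$. If $\tau\ge M_m$, then $\Phi(\tau)\ge20$.

If $\tau$ is an integer with $2\le\tau<M_m$, then some $i$ satisfies

$$\operatorname{dist}(\tau-\tfrac14,M_i\mathbb Z)\ge(1-1/q)M_{i-1}.$$

Indeed, $i=1$ works unless $\tau$ is congruent to $0$ or $1$ modulo $M_1$. In that case $\tau$ or $\tau-1$ is a positive multiple of $M_1$, and we take the least $i$ such that $M_i$ does not divide this multiple. Thus $\Phi(\tau)\ge2\pi^2-o(1)$, uniformly in $\tau\ge2$. For large $q$ it follows that

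$$\langle u_k,X_k-X_{k-1}\rangle=\gamma:=\Phi(1)-\Phi(0)\in[9,10],\qquad\langle u_k,X_j-X_{k-1}\rangle\le0\quad(j<k).$$

Set $\lambda_J=\ell$. For $k=J,\dots,2$, choose $0<\lambda_{k-1}\le\lambda_k$ such that $\ell/\lambda_{k-1}$ is an integer and $\lambda_{k-1}\sqrt{m+1}\,\Delta\le\gamma\lambda_k^2/(2\ell)$. Define

$$f(x)=\max\Big\{0,\ \max_{1\le k\le J}\lambda_k\langle u_k,x-X_{k-1}\rangle\Big\}.$$

Travel from $X_J$ to the minimizer $X_0$, crossing $[X_k,X_{k-1}]$ in steps of length $\lambda_k$, and then stay at $X_0$.

On the segment $[X_k,X_{k-1}]$, the terms of $f$ with index greater than $k$ are nonpositive, and those with smaller index are at most $\gamma\lambda_k^2/(2\ell)$. The term with index $k$ decreases by $\gamma\lambda_k^2/\ell$ at each step and ends at zero. So each step decreases $f$ by at least $\gamma\lambda_k^2/(2\ell)$, and $f$ has a subgradient of norm at most $\lambda_k\sqrt{m+1}$ at the new point.

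Therefore (1.1) holds with $a=\gamma/(2\ell)$ and $b=\sqrt{m+1}$. The ratio $b/a$ is of order $q$, while the length is at least $4q^{2^m}/(2m+20)$ times the diameter.

**Conclusion.** In finite dimension, convexity can take the place of the KL inequality in the convergence theory of sequences with sufficient decrease and relative error. For PMDC, the convergence assumed in Proposition 2.1 of [13] follows once the other hypotheses hold at a single cluster point. The result extends to nonincreasing tolerances exactly when $\sum\sqrt{\varepsilon_k}<\infty$.

Two questions remain open. We do not know whether the tolerances need to be monotone. Also, although the exponent in (2.4) is optimal, the best power of $b/a$ in (2.7) for $p=2$ and $n\ge3$ is located here only between $2^{\lfloor(n-1)/2\rfloor}$ and $2^{n-1}$.
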